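# Truthful Pricing of Flexible Demands in Energy Communities with Welfare Loss and Deficit Independent of Community Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper constructs an incentive compatible pricing rule for an energy community under Net Energy Metering whose $N$ members privately observe their renewable generation, EV charging needs, and concave utilities. Households have bounded size, and their states have finite support and are conditionally independent given a public weather signal. No traffic condition is imposed. In expectation, no member gains by misreporting when the others are truthful, and none is worse off than it would be alone. On every sample path, the total welfare loss relative to an optimal centralized policy and the coordinator's deficit are bounded by constants that depend neither on $N$ nor on the distributions. A variant never runs a deficit, and its expected loss is bounded whenever the average gain from netting one household against another is bounded away from zero. In the worst case, a constant loss is unavoidable unless the deficit grows linearly in $N$. Our constants are doubly exponential in the horizon, and the rule uses household-specific prices computed from solutions of the centralized problem.

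## I. Introduction

We study an energy community whose members can misreport their needs. The community buys from its utility at the Net Energy Metering (NEM) rate $\pi^+$ and sells at a lower rate $\pi^-$. Each household has renewable generation, a price-elastic thermostatically controlled load (TCL), and an electric vehicle (EV) with a deadline. A coordinator collects reports and sets the internal prices.

Jeon, Tong, and Zhao [1] showed that the optimal centralized policy has net-consuming, net-zero, and net-producing zones. Their Threshold Pricing Rule (TPR) reproduces this policy in the outer zones. It is individually rational and revenue adequate, and it loses $o(N)$ welfare when households are truthful, homogeneous price takers and EV traffic is light. They leave open how to make reporting incentive compatible and how much welfare is lost in the net-zero zone.

We ask how much welfare a truthful rule must lose when the community may be in the net-zero zone at all times. The usual way to obtain truthfulness without a large deficit is to separate the buying price from the selling price. Deferrable demand obstructs this approach. At the optimum, a constant fraction of the EVs may be indifferent between charging and waiting, so an arbitrarily small spread can move all of them. A report also changes the charging backlog, and through it the reporter's future prices.

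Nevertheless, for a fixed horizon, truthfulness costs only a bounded amount in total, however large the community is.

### A. Related works

Three-zone community pricing was introduced in [3] and extended to deferrable demand in [1], [2], under price taking. Fabi *et al.* [4] use an automated market maker and note that the strategy-proof VCG alternative runs a deficit. Bitar and Xu [5] obtain incentive compatible deadline-differentiated prices for buyers of negligible size.

Efficient truthful trade generally needs a subsidy [6]. McAfee's double auction [7] avoids the subsidy by giving up one trade among single-unit traders. For static multi-unit markets, random halving loses a fraction $O(\sqrt{\log k/k})$ of the gains when $k$ units trade and traders have bounded size [8], and it extends to several goods [9]. The clock auction of [10] is asymptotically efficient under distributional conditions. In our problem, energy after each history is a separate good, so the number of goods can be exponential in $N$. The history itself must also be elicited.

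Dynamic double auctions treat single-unit traders [11] or many repetitions of a market [12]. The dynamic pivot mechanism [13] is efficient but can run a large deficit in an exchange. The balanced team mechanism [14] is Bayesian incentive compatible and secures participation for patient agents over an infinite horizon. We know of no earlier rule that bounds both loss and deficit independently of $N$ for deadline-constrained prosumers with evolving private information.

Several ingredients are borrowed. Pricing each agent from the others' reports is standard [15], and padding a market with fictitious demand is due to Chu [16]. Our zero-mean transfer is in the spirit of [14], and loads are grouped into classes as in [17]. The sensitivity bound uses the exchange argument of [18], [19]. It is a continuous counterpart of the scenario-independent proximity bounds for multistage integer programs in [20], [21], and we prove it directly.

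### B. Summary of results and contributions

All results assume the model of Section II: bounded households, concave utilities, and finitely supported states that are conditionally independent given a public signal.

First, we show that removing one household changes the optimal aggregate schedule by a bounded amount, simultaneously after every history (Theorem 1).

Second, we use this fact to construct the Padded Pricing Rule (PPR), which is exactly incentive compatible and individually rational. On every sample path, its welfare loss and deficit are bounded independently of $N$, the traffic, and the distributions (Theorem 2). The main new device is a *charging swap*, which lets a household be billed as though some of its neighbors' charging had been rescheduled. Swaps preserve the indifference of marginal EVs under a price spread. A self-financed variant is also exactly revenue adequate, and its expected loss is bounded when the average pairwise netting gain is bounded away from zero (Theorem 3).

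Third, we prove two converses (Theorem 4). A constant worst-case loss is the best possible order for truthful, individually rational rules with sublinear deficit. Deterministic truthful rules that post one two-rate tariff to all members, as TPR does, lose order $N$ in the worst case.

The results concern the cost of incentives. Our worst-case constants are doubly exponential in the horizon, and we make no claim of computational efficiency.

## II. Problem Formulation

There are $T$ intervals and $N$ households. Energy is measured so that the common per-interval charging limit equals one.

### A. Household demand and energy resources

In interval $t$, everyone observes a signal $w_t$, such as the weather. Household $i$ also observes a private state $\xi_{i,t}$, which specifies:

- its generation $r_{i,t}\in[0,b]$;
- a concave Lipschitz utility $U_{i,t}$ for TCL consumption $p_{i,t}\in[0,\bar p]$, where $\bar p+1\le b$;
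- if its charger is free, a possible EV arrival with a stay of $T_i\le\min\{\bar T,T-t+1\}$ intervals and demand $D_i\in[0,T_i]$.

An EV occupies its charger until its deadline. Its charging amounts $c_{i,t}\in[0,1]$ must sum to $D_i$. This replaces the deadline penalty of [1], which is never worth paying when marginal prices are at most $\pi^+$. Households may optimize their two loads jointly.

The law of $w_t$ is public and depends only on earlier signals. Once $w_t$ is drawn, the states are drawn independently across households, with the law of $\xi_{i,t}$ depending on $w_1,\dots,w_t$ and on the earlier states of $i$. These conditional laws form the *model* of household $i$, which is also private. A *profile* is a list of $N$ models. All laws have finite support, of any size.

The histories of signals and states with positive probability form a tree, with one root for each first-interval outcome. We write $v$ for a node and $v^-$ for its parent. Policies are functions of the node, and $\mathbb E\sum_t$ denotes the probability-weighted sum over nodes.

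### B. Net consumption and payments

Net consumption is $z_{i,t}=p_{i,t}+c_{i,t}-r_{i,t}\in[-b,b]$, and $z_t=\sum_i z_{i,t}$. For rates $\psi^-\le\psi^+$, define
$$P_\psi(z)=\max\{\psi^+z,\psi^-z\}.$$
The community pays $P_\pi(z_t)$ to the utility, where $0<\pi^-<\pi^+$. Put $\delta=\pi^+-\pi^-$. Realized welfare is
$$W=\sum_t\Big[\sum_i U_{i,t}(p_{i,t})-P_\pi(z_t)\Big].\tag{1}$$
An optimal centralized policy maximizes $\mathbb EW$, knowing every model and the whole current history.

### C. Pricing with strategic households

A rule $\chi$ asks each household for its model before the first interval. In each interval it asks for a state that has positive probability under the reported model. It then recommends consumption and issues a bill based on the reports and the household's metered net consumption.

A household's surplus is its total utility minus its bills. Let $S_i^\chi$ be its expected surplus when all households report truthfully and follow the recommendations. Let $S_i^{\rm NEM}$ be its optimal expected surplus under $P_\pi$.

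**Definition 1 (Incentive compatibility).** A rule is *incentive compatible* if, at every profile, no strategy gives household $i$ an expected surplus above $S_i^\chi$ when the others are truthful. A strategy may misreport the model and the states, and may ignore recommendations. It may use all the other households' models and their past and current states.

**Definition 2 (Individual rationality).** A rule is *individually rational* if $S_i^\chi\ge S_i^{\rm NEM}$ for every profile and every $i$.

**Definition 3 (Revenue adequacy).** The *deficit* in interval $t$ is $P_\pi(z_t)$ minus the sum of the bills, when households are truthful and follow the recommendations. A rule is *revenue adequate* if its deficit is never positive.

## III. Optimal Centralized Scheduling

### A. Charging as a flow

An EV is in *class* $(\tau,m)$ if it needs $m$ full-rate intervals among its $\tau$ remaining ones. In interval $t$, the classes are the integer pairs with $0\le m\le\tau\le\min\{\bar T,T-t+1\}$. There are two kinds of *move*:
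$$\text{charge: }(\tau,m)\to(\tau-1,m-1)\ \text{ if }m\ge1,\qquad \text{wait: }(\tau,m)\to(\tau-1,m)\ \text{ if }m<\tau.$$
These moves have *level* $\tau$, and there are $2\tau$ moves of that level. An arriving EV contributes unit mass, divided between $(T_i,\lfloor D_i\rfloor)$ and $(T_i,\lceil D_i\rceil)$ so that the mean of $m$ is $D_i$.

For a vector $x$ indexed by moves, let $c(x)$ be its sum over the charging moves. Let $\operatorname{in}(x)$ and $\operatorname{out}(x)$ be its sums entering and leaving each class other than $(0,0)$.

For $I\subseteq[N]$, let $a_v^I$ and $r_v^I$ be the total arrivals and generation of $I$. The value to $I$ of having energy $h\in\mathbb R$ left after charging is
$$F_v^I(h)=\max_{p\in[0,\bar p]^I}\Big\{\sum_{i\in I}U_{i,v}(p_i)-P_\pi\Big(\sum_{i\in I}p_i-h\Big)\Big\}.\tag{2}$$
This function is concave, with slopes in $[\pi^-,\pi^+]$. By Lemma 1 in the Appendix, the centralized problem of $I$ is equivalent to
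$$\begin{aligned}\max_{x\ge0,\ h}\quad&\mathbb E\sum_tF_v^I(h_v)\\ \text{s.t.}\quad&\operatorname{out}(x_v)-\operatorname{in}(x_{v^-})=a_v^I,\qquad c(x_v)+h_v=r_v^I,\end{aligned}\tag{3}$$
where parent terms vanish at roots. Let $\mathcal O(I)$ be the set of optimal *plans* $(x,h)$. We abbreviate $[N]\setminus\{i\}$ to $-i$.

The objective is finite and concave, and the feasible set is a nonempty polytope. Lagrange multipliers $(\lambda,\theta)$ therefore exist [22, Thm. 28.2]. Normalize them by the node probabilities, set $\theta=0$ on class $(0,0)$, and let $\bar\theta_v$ be the conditional mean of $\theta$ over the children of $v$. The reduced cost of move $e$ is
$$\eta_{v,e}=\lambda_v\mathbb 1(e\text{ charges})+\bar\theta_{v,\operatorname{head}(e)}-\theta_{v,\operatorname{tail}(e)}.$$
Every optimal plan satisfies
$$\lambda_v\in\partial F_v^I(h_v),\qquad\eta_{v,e}\ge0,\qquad\eta_{v,e}\,x_{v,e}=0.\tag{4}$$

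### B. Influence of one household

The *sensitivity* of a profile is the largest, over $i$, of the Hausdorff distances between $\mathcal O([N])$ and $\mathcal O(-i)$. Distance is measured in the maximum norm over all nodes and coordinates.

**Theorem 1 (Bounded influence).** *Let $n=\bar T(\bar T+1)+1$. Every profile has sensitivity at most*
$$\kappa_0=2b\,n^{4n^T}.$$

One household can move the clearing price all the way from $\pi^-$ to $\pi^+$. Theorem 1 says that its effect on aggregate quantities is bounded, regardless of the size of the tree. The rule below therefore sets its safety margins in quantities.

## IV. Padded Pricing Rule and Properties

### A. Padded Pricing Rule (PPR)

Fix a padding $\kappa\ge b$. All quantities below are computed from the reports.

**Definition 4 (Padded Pricing Rule).** For each household $i$, the coordinator proceeds as follows.

1. *Rates.* Let $\overline h_{i,v}$ and $\underline h_{i,v}$ be the largest and smallest values of $h_v$ over $\mathcal O(-i)$. Using left and right derivatives, set
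$$\psi_{i,v}^+=(F_v^{-i})'_-(\overline h_{i,v}-4\kappa),\qquad\psi_{i,v}^-=(F_v^{-i})'_+(\underline h_{i,v}+4\kappa).\tag{5}$$

2. *Swaps.* A move $e$ of level $\tau$ is *open* to $i$ at $v$ if some plan in $\mathcal O(-i)$ has $x_{v,e}>2^\tau\kappa$. Otherwise it is *closed*. A *swap* for $i$ is a signed flow $s_i$ that satisfies $\operatorname{out}(s_{i,v})=\operatorname{in}(s_{i,v^-})$ and is nonnegative on closed moves.

3. *Recommendation.* Assign to $i$ a feasible consumption policy and a swap that solve
$$\max_{p_i,c_i,s_i}\ \mathbb E\sum_t\Big[U_{i,v}(p_{i,v})-P_{\psi_{i,v}}\big(z_{i,v}+c(s_{i,v})\big)\Big].\tag{6}$$
When the sensitivity is at most $\kappa$, break ties as in Proposition 1.

4. *Bill.* Let $s=\sum_js_j$, and let $\lambda^{-i},\eta^{-i}$ come from multipliers for $-i$ that are chosen using only the others' reports. Household $i$ pays
$$P_{\psi_{i,v}}\big(z_{i,v}+c(s_{i,v})\big)+\frac1N\Big[\eta_v^{-i}\cdot s_v-\lambda_v^{-i}c(s_v)\Big].\tag{7}$$

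The rates are the others' marginal values of energy after a fixed amount is withheld or added. When the others' generation lies more than $4\kappa$ outside their net-zero zone, the rates are $(\pi^+,\pi^+)$ or $(\pi^-,\pi^-)$, as under TPR.

A swap is an accounting entry. It takes charging mass off routes that the rest of the fleet uses heavily and places it on other routes with the same deadline and total energy. The last term of (7) shares the resulting risk, and it has zero expected sum under every reporting strategy.

### B. Optimal household response to PPR

Put
$$\Gamma=20\,\bar T^2\,2^{\bar T}\kappa.$$

**Proposition 1 (Household response).** *Problem (6) always has a solution. Suppose the sensitivity is at most $\kappa$, and fix an optimal centralized policy $(p^*,c^*)$. The solutions of (6) can then be selected so that, at every node,*
$$\sum_{i\in[N]}\big(|p_{i,v}-p^*_{i,v}|+|c_{i,v}-c^*_{i,v}|\big)\le\Gamma-2\kappa.\tag{8}$$

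Thus every household follows an exact best response, while all households together depart from the optimum by a bounded amount of energy.

### C. Properties of PPR

**Theorem 2 (Truthfulness at bounded cost).** *For every $\kappa\ge b$, PPR is incentive compatible and individually rational. At every profile with sensitivity at most $\kappa$, the following hold on every sample path:*

1. *the deficit in each interval is at most $\delta\Gamma$;*
2. *realized welfare is at least that of the optimal centralized policy $(p^*,c^*)$ minus $\delta\Gamma T$.*

*With $\kappa=\kappa_0$, both bounds hold for every $N$ and every profile.*

The incentive guarantees hold even if the padding is too small. The large constant $\kappa_0$ is needed only to cover all profiles at once.

A flat fee of $\delta\Gamma/N$ per interval makes PPR revenue adequate, but it can violate individual rationality by $\delta\Gamma T/N$. The next construction raises the money through voluntary payments.

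### D. Exact revenue adequacy

Let $N\ge2$. For each model, fix a stand-alone optimal policy that uses only the signal and the household's own states. Write $z_j^0$ for the resulting net consumption of $j$. Household $k$ *nets against* $j$ if it is billed by
$$z\mapsto P_\pi(z^0_{j,t}+z)-P_\pi(z^0_{j,t}).$$
Let $g_{jk}$ be the increase in the optimal expected surplus of $k$ when this tariff replaces NEM. Since
$$P_\pi(z)+P_\pi(z')-P_\pi(z+z')=\delta\min\{|z|,|z'|\}\,\mathbb 1(zz'<0),\tag{9}$$
we have $0\le g_{jk}\le G:=\delta bT$. Let $\gamma$ be the average of $g_{jk}$ over ordered pairs $j\ne k$.

**Definition 5 (Self-financed PPR).** Take $\kappa=\kappa_0$. Before the first interval, draw disjoint ordered pairs $(j,k)$ uniformly at random, one at a time, and draw a fee $f$ uniformly from $[0,G]$ for each pair.

- Household $j$ stays on NEM and is recommended its stand-alone policy.
- If $g_{jk}\ge f$, household $k$ nets against $j$ and pays $f/T$ per interval. Otherwise it stays on NEM. In both cases it is recommended an optimal policy.

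Stop when the accepted fees total at least $\delta\Gamma T$, and run PPR among the remaining households. If the pairs run out first, any leftover household stays on NEM.

**Theorem 3 (Self-financing).** *Self-financed PPR is incentive compatible, individually rational, and revenue adequate for every outcome of its random draws. If $\gamma>0$, its expected welfare loss is at most*
$$34\,(G/\gamma)^4\,\delta\Gamma T.$$

The rule does not need to know $\gamma$. Consider independent households with a common model, as in the asymptotic analysis of [1]. By (9), $\gamma$ is a positive constant independent of $N$ as soon as there is an interval in which a stand-alone household imports with positive probability and exports with positive probability. The total expected loss is then $O(1)$, whether traffic is light or heavy.

## V. Limits of Truthful Pricing

**Theorem 4 (Converse).** *Let $N$ be even.*

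1. *Suppose a possibly randomized rule is incentive compatible and individually rational, and has expected loss at most $\delta\bar pT/6$ at every profile. Then its expected total deficit is at least $N\delta\bar pT/30$ at some profile.*
2. *Suppose a deterministic incentive compatible rule bills all households by a common tariff $P_{\psi_t}$ with rates in $[\pi^-,\pi^+]$. Then it loses at least $N\delta\bar p/32$ at some profile.*

Part 1 shows that the loss in Theorem 2 has the optimal order in $N$. It also shows that every exactly efficient, incentive compatible, and individually rational rule needs a linear subsidy. Part 2 explains why PPR leaves the class of uniform tariffs considered in [1].

## VI. Conclusions

For bounded, conditionally independent households with finitely supported states and a fixed horizon, private information and strategic behavior cost the community only a bounded amount of welfare and subsidy. The subsidy can be raised internally, at bounded expected cost, when pairwise netting gains are bounded away from zero on average.

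Three questions remain. We do not know whether exact revenue adequacy and exact individual rationality permit bounded loss without a condition on $\gamma$. We do not know whether the worst-case constant can be made polynomial in the horizon. Finally, individual rationality here holds in expectation, as defined in [1], and the cost of requiring it on every path is open.

## Appendix: Proofs

### A. Preliminaries and notation

We omit the node when it is fixed. Treat the grid as agent $0$, with consumption $p_0\in\mathbb R$ equal to the community's export and utility $U_0(p_0)=-P_\pi(-p_0)$. Let $Q_k(\lambda)$ be the set of maximizers of $U_k(p)-\lambda p$. Thus $Q_0(\pi^+)=(-\infty,0]$, $Q_0(\pi^-)=[0,\infty)$, and $Q_0(\lambda)=\{0\}$ in between. Adding two optimality inequalities gives
$$\lambda>\lambda',\quad q\in Q_k(\lambda),\quad q'\in Q_k(\lambda')\quad\Longrightarrow\quad q\le q'.\tag{10}$$

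A *split* of $h$ for $I$ is a vector $(q_k)_{k\in I\cup\{0\}}$ with sum $h$ that attains $F^I(h)$. If $\lambda\in\partial F^I(h)$, a split maximizes $\sum_k[U_k(q_k)-\lambda q_k]$ even without the constraint on its sum. Hence $q_k\in Q_k(\lambda)$ for every $k$.

If a signed flow satisfies $\operatorname{out}(s_v)=\operatorname{in}(s_{v^-})$, then
$$\eta_v\cdot s_v-\lambda_vc(s_v)=\bar\theta_v\cdot\operatorname{in}(s_v)-\theta_v\cdot\operatorname{in}(s_{v^-}).$$
The right side telescopes in expectation, and $\operatorname{in}(s_v)=0$ in interval $T$. Therefore
$$\mathbb E\sum_t\big[\eta_v\cdot s_v-\lambda_vc(s_v)\big]=0.\tag{11}$$

**Lemma 1.** *The feasible charging policies of $i$ are exactly the processes $c(x_i)$, where $x_i\ge0$ satisfies the conservation equation in (3) with the arrivals of $i$. Every nonnegative flow with the arrivals of $I$ is a sum of such flows over $i\in I$.*

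*Proof.* A flow carries unit mass during an EV's stay, so $c(x_i)\in[0,1]$. Mass entering class $(T_i,m)$ charges exactly $m$ times on every path, so the total charge is $D_i$.

Conversely, let $d_t\in[0,\tau_t]$ be the remaining demand under a feasible policy. For each $u\in[0,1)$, the classes $(\tau_t,\lfloor d_t+u\rfloor)$ follow legal moves, and the move in interval $t$ depends only on the history through $t$. Average these flows over uniform $u$. Since $\lfloor d+u\rfloor$ has mean $d$, the result has the prescribed arrivals and charges $d_t-d_{t+1}$.

To decompose an aggregate flow, work forward in time. Divide the flow on each move among the households in proportion to their masses in its tail class. ∎

The *reduced tree* of $I$ records only the signal and the states of the households in $I$.

**Lemma 2.** *Problem (3) has the same value on the full and reduced trees. At corresponding nodes, each coordinate takes the same set of values over the optimal plans. Multipliers on the reduced tree are also multipliers on the full tree.*

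*Proof.* Draw in advance one independent sample from each conditional law in the models outside $I$. This finite seed is independent of the signal and the states of $I$. Together with the signal, it determines the outside states.

For each value of the seed, a full plan induces a reduced plan, and the value of the full plan is the average of the induced values. A reduced plan also lifts to a full plan of equal value. The optimal values therefore agree, and an optimal full plan induces an optimal reduced plan for every seed of positive probability. Every full node arises from such a seed, which proves the second claim.

Finally, $\bar\theta$ is unchanged by conditioning on the outside history. The conditions (4) therefore lift to the full tree. ∎

In particular, the rates, open moves, and multipliers used for household $i$ do not depend on its own reports. The same seed argument shows that observing outsiders does not help a stand-alone household, or a member of a group that is priced separately.

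### B. Proof of Theorem 1

Write the equations of (3) as $Bu=\beta$, where $u=(x,h)$. Each node has a block of at most $n$ variables. Its equations involve only that block and the block of its parent. Each row of $B$ has at most $n$ nonzero entries, all equal to $\pm1$. Put $H=n^{4n^T}$.

**Lemma 3.** *If the columns of $B$ in the support of $u$ are linearly independent, then $\|u\|_\infty\le H\|Bu\|_\infty$.*

*Proof.* Delete all other columns, so that $B$ has trivial kernel. For a child $v'$ of $v$, let $L(v')$ be the subspace of blocks at $v$ that extend to a solution of the homogeneous equations at $v'$ and all its descendants. These subspaces lie in a space of dimension at most $n$. Their intersection over all children of $v$ therefore equals their intersection over at most $n$ children. Mark those children.

Fix a target node. Let $\mathcal R$ consist of the path from its root to it, together with every node reachable from this path by steps to marked children. Then
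$$|\mathcal R|\le\sum_{t=1}^T\sum_{j=0}^{T-t}n^j\le4n^{T-1}.$$
The set $\mathcal R$ is closed under taking parents, so its equations involve only its own variables.

Let $\tilde u$ solve the homogeneous equations on $\mathcal R$. We claim that $\tilde u_v\in L(v')$ for every $v\in\mathcal R$ and every child $v'$ of $v$, and we argue backward in time. A marked child $v'$ belongs to $\mathcal R$. Its block satisfies the equations at $v'$ and, by induction, extends below $v'$. Hence $\tilde u_v\in L(v')$ for all marked children, and therefore for all children.

It follows that $\tilde u$ extends to a kernel vector of $B$, taken to be zero under the other roots. Thus $\tilde u=0$, and the submatrix on $\mathcal R$ has full column rank $M\le4n^T$.

If $M=0$, there is nothing to bound. Otherwise choose an invertible $M\times M$ submatrix. Its determinant is a nonzero integer, and Hadamard's inequality bounds each cofactor by $n^{M/2}$. By Cramer's rule, each coordinate of $u$ at the target has absolute value at most $Mn^{M/2}\|Bu\|_\infty$. This is at most $n^M\|Bu\|_\infty$ because $n\ge3$. ∎

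**Lemma 4.** *Consider (3) with one objective $\Phi$ and two feasible right-hand sides $\beta,\beta'$. Every optimum for $\beta$ is within $H\|\beta-\beta'\|_\infty$ of an optimum for $\beta'$.*

*Proof.* Let $u$ and $u'$ be optima for $\beta$ and $\beta'$, and put $d=u'-u$. Consider the polyhedron of vectors $y$ such that $By=\beta'-\beta$ and each coordinate of $y$ is zero or has the sign of the corresponding coordinate of $d$. It contains $d$ and contains no line.

Hence $d=y+y'$, where $y$ is a convex combination of vertices and $y'$ is a recession direction. Vertices have linearly independent supporting columns, so Lemma 3 gives $\|y\|_\infty\le H\|\beta-\beta'\|_\infty$. Also $By'=0$.

The vectors $y$ and $y'$ agree in sign, so $u+y$ and $u+y'$ lie coordinatewise between $u$ and $u'$. They are therefore feasible for $\beta'$ and $\beta$, respectively. Since $\Phi$ is separable and concave,
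$$\Phi(u+y)+\Phi(u+y')\ge\Phi(u')+\Phi(u).$$
As $\Phi(u+y')\le\Phi(u)$, the plan $u+y$ is optimal for $\beta'$. ∎

To prove the theorem, fix $i$ and $(x,h)\in\mathcal O([N])$. Let $p_{i,v}$ be the share of $i$ in a split of $h_v$. Consider the auxiliary problem with objective $F^{-i}$ and right-hand side $(a^{[N]},r^{[N]}-p_i)$.

Any feasible auxiliary plan $(x',h')$ gives a feasible plan $(x',h'+p_i)$ for $[N]$. The value of the latter is at least the auxiliary value plus $\mathbb E\sum_tU_i(p_i)$, with equality for $(x,h-p_i)$. Thus $(x,h-p_i)$ is an auxiliary optimum, and every auxiliary optimum gives an element of $\mathcal O([N])$.

The auxiliary right-hand side differs from that of $-i$ by at most $b$ in each coordinate. Apply Lemma 4 in both directions. The plan $(x,h)$ is within $Hb+\bar p$ of $\mathcal O(-i)$, and every plan in $\mathcal O(-i)$ is within $Hb+\bar p$ of $\mathcal O([N])$. Finally, $Hb+\bar p\le\kappa_0$. ∎

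### C. Proof of Proposition 1

**Lemma 5.** *Suppose the sensitivity is at most $\kappa$. Let $\lambda,\eta$ come from multipliers for $I$, where $I=[N]$ or $I=-i$ for some $i$. Then, at every node and for every $j$,*
$$\psi_j^-\le\lambda\le\psi_j^+,\qquad\eta_e=0\ \text{ for every move }e\text{ open to }j.$$

*Proof.* The sets $\mathcal O(I)$ and $\mathcal O(-j)$ are within Hausdorff distance $2\kappa$. An open move carries more than $2\kappa$ in some plan of $\mathcal O(-j)$. It therefore carries positive flow in some plan of $\mathcal O(I)$, and (4) gives $\eta_e=0$.

Suppose $\lambda>\psi_j^+$. Choose a plan in $\mathcal O(I)$ with $h\ge\overline h_j-2\kappa$. Compare a split of $h$ for $I$ with a split of $\overline h_j-4\kappa$ for $-j$. By (10), each agent common to both, including the grid, receives at least as much in the second. Only $j$ can be missing from the second. Hence
$$\overline h_j-4\kappa\ge h-\bar p\ge\overline h_j-3\kappa,$$
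a contradiction.

If $\lambda<\psi_j^-$, choose a plan with $h\le\underline h_j+2\kappa$. The reverse comparison gives $\underline h_j+4\kappa\le h+\bar p\le\underline h_j+3\kappa$, again a contradiction. ∎

*Step 1: existence.* For any padding, (4) and (5) give $\psi_i^-\le\lambda^{-i}\le\psi_i^+$. They also give $\eta^{-i}\cdot s_i\ge0$ for every swap for $i$, since $\eta^{-i}$ vanishes on open moves. By (11), the expected payment in (6) is at least $\mathbb E\sum_t\lambda^{-i}z_i$.

For fixed $z_i$, minimizing this payment over swaps is thus a feasible, bounded linear program. Its value is finite and convex in $z_i$, hence continuous. The consumption policies form a compact set, so (6) has a solution.

Now assume that the sensitivity is at most $\kappa$. By Lemma 1, represent $c_i^*$ by a flow $x_i^*$. The sum $x^*$ of these flows belongs to a plan $(x^*,h^*)\in\mathcal O([N])$, and $p^*$, with $p_0^*=-z^*$, is a split of $h^*$. Let $\lambda^*$ be an energy multiplier for $[N]$. We modify an arbitrary solution of (6) without reducing its value.

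*Step 2: rerouting the EVs.* Represent the charging in this solution by a flow $x_i$, and put $y_i=x_i+s_i$. The objective depends on charging and swaps only through $y_i$. This signed flow has the arrivals of $i$ and is nonnegative on closed moves.

Call a class *open* if an open move leaves it. An open move of level $\tau\ge2$ leads to a class that is open at every child. Indeed, in the plan that witnesses openness, this class has mass above $2^\tau\kappa$ and at most two outgoing moves.

We construct a flow $\hat x_i\ge0$ forward in time, maintaining $\hat x_i\le y_i$ on closed moves. Let $\mu$ be its mass in a class.

- If the class is open, divide $\mu$ among its open moves in proportion to $x_i^*$. If $x_i^*$ vanishes on them, divide $\mu$ among them arbitrarily. Closed moves receive zero.
- If the class is not open, all its incoming and outgoing moves are closed. By induction, $\mu$ is at most the mass of $y_i$ in the class. Divide $\mu$ in proportion to $y_i$.

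Both cases maintain the inequality. Hence $y_i-\hat x_i$ is a swap, and using it with $\hat x_i$ leaves the value of (6) unchanged.

*Step 3: the charging error.* In one class, let $\mu^*$ be the mass of $x_i^*$, and let $\ell$ be the part of this mass that leaves by closed moves. The sum of $|\hat x_i-x_i^*|$ over the outgoing moves is at most
$$|\mu-\mu^*|+2\ell.$$
For an open class, the sum equals $|\mu-(\mu^*-\ell)|+\ell$. For any other class, it is at most $\mu+\mu^*$, and $\ell=\mu^*$.

Let $E_{v,\tau}$ be the sum of these errors over all households and all moves of level $\tau$. If such a move is closed to even one household, the sensitivity bound gives $x^*_{v,e}\le(2^\tau+1)\kappa$. The flows $\hat x_i$ and $x_i^*$ have the same arrivals, so
$$E_{v,\tau}\le E_{v^-,\tau+1}+4\tau(2^\tau+1)\kappa\le E_{v^-,\tau+1}+6\bar T2^\tau\kappa.$$
The parent term is zero at roots and for $\tau=\bar T$. Iterating and summing over levels gives
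$$\sum_i|c(\hat x_{i,v})-c^*_{i,v}|\le12\,\bar T^22^{\bar T}\kappa.\tag{12}$$

*Step 4: the TCLs.* At each node, define
$$\alpha_i=\min\{p_i^*,\max Q_i(\psi_i^+)\},\qquad\omega_i=\max\{p_i^*,\min Q_i(\psi_i^-)\}.$$
Raising consumption toward $\alpha_i$ adds utility at a rate of at least $\psi_i^+$ and cost at a rate of at most $\psi_i^+$. Lowering it toward $\omega_i$ removes utility at a rate of at most $\psi_i^-$ and saves at least $\psi_i^-$ per unit. We may therefore replace $p_i$ by its projection onto $[\alpha_i,\omega_i]$.

Let $j$ have the highest buying rate. By Lemma 5, every buying rate is at least $\lambda^*$. If $\psi_j^+=\lambda^*$, then $\alpha_i=p_i^*$ for every $i$. Otherwise take a split $q$ of $\overline h_j-4\kappa$ for $-j$, and set $q_j=0$. By (10), $q_0\le p_0^*$, and $q_i\le\alpha_i$ for every household. Hence
$$\sum_{i\ge1}(p_i^*-\alpha_i)\le\sum_{k\ge0}(p_k^*-q_k)=h^*-\overline h_j+4\kappa\le5\kappa.$$

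Now let $j$ have the lowest selling rate. If $\psi_j^-=\lambda^*$, then $\omega_i=p_i^*$ for every $i$. Otherwise take a split $q$ of $\underline h_j+4\kappa$ for $-j$, and set $q_j=\bar p$. Then $q_0\ge p_0^*$ and $q_i\ge\omega_i$, so
$$\sum_{i\ge1}(\omega_i-p_i^*)\le\underline h_j+4\kappa+\bar p-h^*\le6\kappa.$$

Thus $\sum_i|p_i-p_i^*|\le11\kappa$. Together with (12) and $\bar T^22^{\bar T}\ge2$, this proves (8). ∎

### D. Proof of Theorem 2

*Step 1: incentives.* Let the others be truthful, and fix a strategy of $i$. It suffices to treat deterministic strategies. By Lemma 2, the strategy does not affect $\psi_i$, the moves open to $i$, or the multipliers for $-i$.

The strategy may affect every assigned swap. Each swap in interval $t$ is nevertheless a function of the true history through $t$, and it satisfies conservation along every path. Identity (11) therefore applies on the true tree. The last term of (7) has zero expected sum.

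The actual consumption of $i$ and its assigned swap form a feasible point of problem (6) for its true model. Its expected surplus is the objective value of that point. Truthful reporting and following the recommendation attain the maximum, which proves incentive compatibility.

The stand-alone policy with the zero swap is also feasible, and $P_{\psi_i}\le P_\pi$. This proves individual rationality.

*Step 2: revenue.* Assume that the sensitivity is at most $\kappa$. Fix a node and put $\bar\lambda=\frac1N\sum_i\lambda^{-i}$. By Lemma 5, $\bar\lambda$ lies between the two rates of every household, and $\eta^{-i}\cdot s_j\ge0$ for all $i,j$. The bills therefore sum to at least
$$\bar\lambda\big(z+c(s)\big)-\bar\lambda c(s)=\bar\lambda z.$$
The deficit is at most $P_\pi(z)-\bar\lambda z\le\delta|z|$. It remains to show that $|z|\le\Gamma$ whenever $P_\pi(z)>\bar\lambda z$.

If $z>0$, then $\lambda^{-i}<\pi^+$ for some $i$. We claim that $z^*\le2\kappa$. We may assume $z^*>0$, in which case $\lambda^*=\pi^+$. Take a plan in $\mathcal O(-i)$ with $h\le h^*+\kappa$, and a split $q$ of $h$. Then $q_0\ge0$, and $q_k\ge p_k^*$ for all households $k\ne i$. Hence
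$$h^*+\kappa\ge h\ge\sum_{k\ge1}p_k^*-\bar p=h^*+z^*-\bar p.$$
This proves the claim, and (8) gives $z\le\Gamma$.

If $z<0$, then $\lambda^{-i}>\pi^-$ for some $i$. When $z^*<0$, we have $\lambda^*=\pi^-$. For a plan in $\mathcal O(-i)$ with $h\ge h^*-\kappa$, the reverse comparison gives $h\le h^*+z^*$. Thus $z^*\ge-\kappa$ in all cases, and (8) gives $z\ge-\Gamma$.

*Step 3: welfare.* On a fixed path, every feasible policy delivers the same total energy to EVs. Write $(y)_+=\max\{y,0\}$. Up to a constant that depends only on the path, (1) equals
$$\sum_t\Big[\sum_i\big(U_{i,t}(p_{i,t})-\pi^-p_{i,t}\big)-\delta(z_t)_+\Big].$$

If $p_i<p_i^*$, then $p_i\ge\alpha_i=\max Q_i(\psi_i^+)$. The slope of $U_i$ between the two points is at most $\pi^+$, so the term of $i$ falls short by at most $\delta(p_i^*-p_i)$. If $p_i>p_i^*$, then $p_i\le\omega_i=\min Q_i(\psi_i^-)$. The slope is at least $\pi^-$, so the term of $i$ does not fall short.

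The loss in each bracket is therefore at most
$$\delta\sum_i(p_i^*-p_i)_++\delta(z-z^*)_+\le\delta\sum_i\big(|p_i-p_i^*|+|c_i-c_i^*|\big)\le\delta\Gamma.$$
Summing over $t$ gives the welfare bound. The final statement follows from Theorem 1. ∎

### E. Proof of Theorem 3

*Step 1: the constraints.* Generate the pairs from a random ordering of the households, and fix this ordering and the fees. Whether a household is paired depends only on the reports of earlier pairs.

The first member of a pair faces NEM regardless of its reports. The second receives the better of two options whose terms it cannot affect. A household in the set $R$ that runs PPR cannot affect $R$, so Theorem 2 and the remark after Lemma 2 apply to it. This proves incentive compatibility and individual rationality.

The bills of a pair, excluding fees, cover $P_\pi(z_j+z_k)$. If PPR is run, its deficit is at most $\delta\Gamma$ per interval, and the fees cover this amount. Subadditivity of $P_\pi$ gives revenue adequacy.

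*Step 2: the number of pairs.* Let $L$ be the number of pairs drawn. Pair $(j,k)$ pays an expected fee of $g_{jk}^2/(2G)\le G/2$. By Jensen's inequality, the average over all ordered pairs is at least $\sigma:=\gamma^2/(2G)$.

The households in the first $\ell$ pairs belong to a fraction of at most $4\ell/N$ of all ordered pairs. Conditional on the past, the next expected fee is therefore at least $\sigma-2\ell G/N$. This is at least $\sigma/2$ for $\ell<\ell_1:=\lfloor\sigma N/(4G)\rfloor+1$.

The event $L>\ell$ is determined by the first $\ell$ draws, and the total collected never exceeds $\delta\Gamma T+G$. Thus
$$\frac\sigma2\,\mathbb E\min\{L,\ell_1\}\le\delta\Gamma T+G.$$
Since $L\le N/2\le(2G/\sigma)\ell_1$ and $2G/\sigma\ge1$, we have $L\le(2G/\sigma)\min\{L,\ell_1\}$. It follows that
$$\mathbb EL\le16\,G^3(\delta\Gamma T+G)/\gamma^4.$$

*Step 3: welfare.* Let $V(I)$ be the optimal expected welfare of $I$, and set $R=\emptyset$ if PPR is not run. Applying (9) to each household outside $R$ gives
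$$V([N])\le V(R)+\sum_{i\notin R}S_i^{\rm NEM}+2LG.$$
Here an unpaired leftover household adds no error term, because it is the last one separated.

By subadditivity and Theorem 2, the rule attains expected welfare at least $V(R)-\delta\Gamma T+\sum_{i\notin R}S_i^{\rm NEM}$, conditional on its draws. Its expected loss is therefore at most
$$\delta\Gamma T+32\,(G/\gamma)^4(\delta\Gamma T+G).$$
The stated bound follows from $\gamma\le G\le\delta\Gamma T/40$. ∎

### F. Proof of Theorem 4

Both parts use deterministic models without EVs, with $N/2$ buyers and $N/2$ sellers.

*Part 1.* In every interval, buyers generate nothing and sellers generate $\bar p$. Household $k$ has utility $(\pi^-+\delta u_k)p$, where $u_k\in[0,1]$. With $q_k=p_k/\bar p$, welfare per interval is, up to a constant,
$$\delta\bar p\Big[\sum_ku_kq_k-\Big(\sum_kq_k-N/2\Big)_+\Big].\tag{13}$$
In the base profile, buyers have $u_k=1$ and sellers have $u_k=0$. Measure money in units of $\delta\bar pT$.

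Vary the parameter $u$ of one household. Let $q(u)$ be its expected time-averaged consumption divided by $\bar p$. Incentive compatibility implies that its expected surplus is convex in $u$, with subgradient $q(u)$.

For a buyer, (13) shows that the loss is at least $u(1-q(u))$, so $q(u)\ge1-1/(6u)$. Its stand-alone surplus is zero. By individual rationality at $u=0$, its gain over standing alone at $u=1$ is at least
$$\int_0^1\Big(1-\frac1{6u}\Big)_+du=\frac{5-\ln6}{6}>\frac8{15}.$$

For a seller, the loss is at least $(1-u)q(u)$, and its stand-alone surplus has slope one in $u$. By individual rationality at $u=1$, its gain at $u=0$ is at least $\int_0^1(1-q(u))\,du$, which exceeds $8/15$ by the same calculation.

The households therefore gain at least $8N/15$ in total at the base profile. There, optimal welfare exceeds the sum of the stand-alone surpluses by only $N/2$. The coordinator must supply the difference, which is at least $N/30$.

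*Part 2.* Let all utilities and generation be zero after the first interval. In the first interval, sellers generate $3\bar p/4$ and have zero utility. Buyers generate nothing. Buyer $k$ has marginal utility $\pi^++1$ on $[0,\bar p/2]$ and $\pi^-+\delta u_k$ on $[\bar p/2,\bar p]$, where $u_k\in\{1/4,3/4\}$.

A buyer's optimal surplus is strictly decreasing in $\psi_1^+$. If changing one buyer's parameter changed this rate, the type facing the higher rate would gain by reporting the other type. Hence $\psi_1^+$ is the same at all these profiles. Incentive compatibility also requires every household to consume a best response to the tariff.

After the buyers' first blocks are served, $N\bar p/8$ of generation remains.

- If $\psi_1^+\ge\pi^-+\delta/2$, take every $u_k=1/4$. No second block is bought, and the remainder is exported at a loss of $\delta/4$ per unit.
- Otherwise take every $u_k=3/4$. All second blocks are bought, and $N\bar p/8$ is imported at a loss of $\delta/4$ per unit.

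In either case the loss is $N\delta\bar p/32$. ∎
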